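\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\EM}{\mathrm{EM}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}{\hat s}

\title{On Anomaly Ranking beyond the Square-Root Rate:\\
Sharp Bounds for Excess-Mass Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranking unlabeled observations by abnormality amounts to learning a scoring
function whose level sets imitate those of the density. Goix, Sabourin and
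Cl\'emen\c{c}on assess such a function through the gap $R(t)$ between its
Excess-Mass curve and the optimal one, and bound this gap by
$\mathcal{O}(n^{-1/2})$ uniformly in the level $t$. We show that the gap can be
that large only at exceptional levels. If the density level sets lie in a class
of VC dimension $V$, a weighted vote of the same empirical clusters satisfies
$\int_\tau^{2\tau}R(t)^3\,dt/t\lesssim (V/n)^2$ at all scales $\tau$ at once. No
margin, smoothness, boundedness or tail condition is needed. This inequality
implies the uniform bound, turns it into $o(n^{-1/2})$ for each density without
flat parts, and gives the rate $(V/n)^{\min\{2/3,\,1/2+1/(2r)\}}$ in $L^r$ for
$1\le r\le\infty$. These rates are minimax up to constant factors. We also treat
classes with polynomial entropy, model bias and the tail region.
\end{abstract}

\section{Introduction}

When only a few of the observations produced by a system can be inspected, one
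wants to look at the most suspicious ones first. The order is usually given by a
\textit{scoring function} $s:\X\to\mathbb{R}_+$ on the feature space
$\X\subset\mathbb{R}^d$, low scores signalling anomalies. It has to be learned
from an i.i.d.\ sample $X_1,\ldots,X_n$ with unknown distribution $F$ and density
$f$. Goix, Sabourin and Cl\'emen\c{c}on \cite{GSC} proposed to evaluate $s$ by its
\textit{Excess-Mass curve} $t\mapsto\EM_s(t)$, which lies below the curve $\EM^*$
of the density itself. They maximize the empirical excess mass over a class of sets
$\G$ along a geometric grid of levels and stack the solutions. Their main result
(Theorem~2 in \cite{GSC}) is that the \textit{regret} $R=\EM^*-\EM_s$ of the
resulting score is $\mathcal{O}_\PP(n^{-1/2})$ in sup norm, even if $f$ has
unbounded support.

Faster rates at a given level $t$ classically require a margin condition, saying
that $f(X)$ is seldom close to $t$. But $f(X)$ has only a unit of mass to
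distribute, so few levels can be difficult at the same time. The purpose of this
paper is to give this observation its sharp form. Suppose that $\G$ has VC
dimension $V$ and contains the level sets of $f$, and let
$v=(V+\log(1/\delta))/n$. We build a scoring function such that, with probability
at least $1-\delta$,
\begin{equation}\label{eq:intro}
\int_\tau^{2\tau}R(t)^3\,\frac{dt}{t}\le Cv^2\qquad\text{for all }\tau\in(0,T],
\end{equation}
where $T$ is chosen freely and $C$ is universal. The typical regret is therefore at
most of order $n^{-2/3}$, and the order $n^{-1/2}$ is reached on a proportion
$\mathcal{O}(n^{-1/2})$ of the levels at most. The exponent $3$ is the largest one
for which the rate $v^{2/3}$ holds. It is also just large enough for
\eqref{eq:intro} to imply $\sup R\le C\sqrt v$, the bound of \cite{GSC}.

Along the way we remove three requirements of \cite{GSC}: that $f$ be bounded,
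that it have no flat parts, and that $\G$ be stable under unions and
intersections. Our complexity assumption covers all VC classes and all classes
with bracketing entropy exponent below one. It is stronger than the Rademacher
condition of \cite{GSC}, and we show that this condition alone allows no
polynomial gain.

Section~\ref{sec:back} reviews earlier results. Section~\ref{sec:regret} gives
two elementary properties of the regret. The algorithm and the main theorem are in
section~\ref{sec:main}. Model bias, the tail region and lower bounds are the
subject of section~\ref{sec:ext}, and section~\ref{sec:ex} gives examples. The
proofs are gathered in the Technical Details section.

\section{Background and related work}\label{sec:back}

We write $\Leb$ for Lebesgue measure, $F_n$ for the empirical distribution and $X$
for a variable with law $F$. For $t>0$ and a Borel set $A$, let
\[
H_t(A)=F(A)-t\,\Leb(A),\qquad H_{n,t}(A)=F_n(A)-t\,\Leb(A).
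\]
The excess mass $H_t$ of \cite{Hartigan,MS,Pol95a} is maximal at
$\Omega_t^*=\{f>t\}$. The curves considered in \cite{GSC} are
\[
\EM^*(t)=H_t(\Omega^*_t),\qquad \EM_s(t)=\sup_{u>0}H_t(\{s\ge u\}).
\]
Only the level sets of $s$ matter, so we do not ask $s$ to be integrable. The
analysis of \cite{GSC} rests on four assumptions.

\smallskip
\noindent$\mathbf{A_1}$ {\it The density $f$ is bounded.}

\noindent$\mathbf{A_2}$ {\it The law of $f(X)$ has no atom.}

\noindent$\mathbf{A_3}$ {\it Each $\Omega_t^*$, $t>0$, belongs to $\G$ (up to a
null set).}

\noindent$\mathbf{A_4}$ {\it The Rademacher average of $\G$ is
$\mathcal{O}(n^{-1/2})$.}
\smallskip

\noindent Given $t_1>0$, let $t_k=t_1(1+n^{-1/2})^{1-k}$ and let $\tilde\Omega_k$
maximize $H_{n,t_k}$ over $\G$. The score $s_N$ of \cite{GSC} has level sets
$\bigcup_{i\le k}\tilde\Omega_i$, $k\le N$. Theorem~2 there states that, with
probability at least $1-\delta$,
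\begin{equation}\label{eq:GSC}
\sup_{0<t\le t_1}\big(\EM^*(t)-\EM_{s_N}(t)\big)\le
\frac{\mathrm{const}+\sqrt{2\log(1/\delta)}}{\sqrt n}+1-\EM^*(t_N).
\end{equation}
The proof uses that these unions are again maximizers (Proposition~3 in
\cite{GSC}), and that step needs $\G$ to be stable under unions and intersections.
It fails for intervals: for the sample $\{0,\,0.01,\,100,\,101,\,102\}$, the
optimal interval is $[0,0.01]$ at $t=1$ and $[100,102]$ at $t=1/20$.

The companion Mass-Volume criterion is studied in sup norm in \cite{CJ,CT}. At a
\textit{fixed} level, fast rates are known under margin conditions
\cite{Pol95a,Tsy97,RV}; see \cite{BE} for cube-root limit laws and \cite{Ohn} for
a recent minimax theory of conditional level sets. In classification over VC
classes under such conditions, the bound of \cite{MN} carries a logarithmic
factor. It was recently removed in \cite{HWX} by a procedure which splits the space
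according to the noise level. We use a splitting of the same kind, in the analysis
only and with no margin condition.

The closest work involving all levels is that of Polonik \cite{Pol95b,Pol98}. His
\textit{silhouette} integrates the indicators of the empirical clusters over $t$,
and estimates $f$ in $L^1$ at a rate governed by the entropy of $\G$, of cube-root
type for VC classes. Our score is a silhouette on the square-root scale. In
supervised learning, the probing reduction of \cite{LZ} also counts votes, and
bounds a squared error by the \textit{average} regret of the voters; see also the
rearrangement method of \cite{CFG}. Since the average regret is essentially a
squared $L^2$ error, these works lead one to expect the exponent $2/3$ for
$\int R$. Such a first-moment bound does not give back \eqref{eq:GSC}: through
Lemma~\ref{lem:levels} below it yields only $\sup R\lesssim n^{-1/3}$. To our
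knowledge, the inequality at the critical exponent, the stability of higher moments
of the regret under voting, and the resulting minimax rates are new.

\section{The Excess-Mass regret}\label{sec:regret}

\begin{definition}{\sc (Regret)}
The regret at level $t>0$ of a Borel set $A$ is
\begin{equation}\label{eq:D}
D_t(A)=\EM^*(t)-H_t(A)=\int_A(t-f)_++\int_{A^c}(f-t)_+
=\int_{A\Delta\Omega_t^*}|f-t|.
\end{equation}
The regret of a scoring function is
$R_s(t)=\EM^*(t)-\EM_s(t)=\inf_{u>0}D_t(\{s\ge u\})$. For $\tau>0$ we set
\[
\|R_s\|_{r,\tau}=\Big(\frac1\tau\int_0^\tau R_s(t)^r\,dt\Big)^{1/r}
\quad(1\le r<\infty),\qquad
\|R_s\|_{\infty,\tau}=\sup_{0<t\le\tau}R_s(t).
\]
\end{definition}

If $s$ is bounded, one of its level sets is empty, so that $0\le R_s\le1$. The size
of the tail below level $t$ is measured by
\[
\beta(t)=1-\EM^*(t)=\E\min\{1,t/f(X)\},\qquad\beta(\infty)=1.
\]
Besides the identity \eqref{eq:D}, we need the fact that the regret has no narrow
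peaks. It converts integral bounds into pointwise ones.

\begin{lemma}{\sc (Neighboring levels)}\label{lem:levels}
For every scoring function $s$, $t>0$, $h\in(0,1]$ and $p\ge1$,
\[
R_s(t)\le2\Big(\frac2h\int_t^{(1+h)t}R_s(u)^p\,\frac{du}{u}\Big)^{1/p}
+2h\,\PP\big(t<f(X)\le(1+2h)t\big).
\]
\end{lemma}

\section{A voting approach to learn a scoring function}\label{sec:main}

From now on $\G$ is a class of Borel sets of finite volume which contains
$\emptyset$. As usual we take it pointwise measurable: it has a countable subclass
such that every indicator in $\G$ is the pointwise limit of a sequence of
indicators from the subclass. Its size is described by $V\ge1$ and $\rho\in[0,1)$.

\smallskip
\noindent$\mathbf{\tilde A_4}(V,\rho)$ {\it If $\rho=0$, the VC dimension of $\G$
is at most $V$. If $\rho>0$, for every $\gamma\in(0,1]$ the class $\G$ is covered
by at most $\exp(V\gamma^{-\rho})$ brackets $\{A:A^-\subset A\subset A^+\}$ with
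$F(A^+\setminus A^-)\le\gamma$.}
\smallskip

This assumption implies $\mathbf{A_4}$. Given $\delta\in(0,1)$, we set
\[
p=\frac{3+\rho}{1-\rho},\qquad v=\frac{V+\log(1/\delta)}{n},\qquad
\varepsilon=v^{1/(1+\rho)}\log(e+1/v),
\]
and we suppose throughout that $v\le1$. For VC classes, $p=3$. The letters $C$ and
$c$ denote positive constants which depend on $\rho$ only and may change from line
to line.

\begin{algo}\label{algo}
Fix $T>0$ and $N\in\{1,2,\ldots\}\cup\{\infty\}$. Let
$t_k=32\,T\,(1+n^{-1/2})^{1-k}$, with $t_{N+1}=0$ if $N=\infty$.
\begin{enumerate}
\item For each $k\le N$, pick $\tilde\Omega_k\in\G$ such that
$H_{n,t_k}(\tilde\Omega_k)\ge\sup_{A\in\G}H_{n,t_k}(A)-1/n$.
\item Return
\begin{equation}\label{eq:score}
\hs(x)=\sum_{k=1}^N\big(\sqrt{t_k}-\sqrt{t_{k+1}}\big)\,\one\{x\in\tilde\Omega_k\}.
\end{equation}
\end{enumerate}
\end{algo}

The algorithm does not use $V$, $\rho$ or $\delta$. The grid and the optimization
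problems are those of \cite{GSC}. Starting at $32T$ in order to cover $(0,T]$ adds
$\mathcal{O}(\sqrt n)$ levels.

\begin{remark}{\sc (Nested clusters)}
If $\G$ is stable under unions and intersections, the nested clusters of \cite{GSC}
are admissible in step~1, and $\hs$ then has the same level sets as $s_N$. In that
case all our upper bounds apply to the scoring function of \cite{GSC} itself.
\end{remark}

In general the clusters are not nested, and the level sets of $\hs$ need not
belong to $\G$. The following deterministic result replaces the monotonicity
property used in \cite{GSC}. Write $\tilde D(t)=D_t(\tilde\Omega_k)$ for
$t\in(t_{k+1},t_k]$. We call $[\tau_1,\tau_2]$ a \textit{window} if
$0<\tau_1<\tau_2\le2T$ and $\tau_1\ge4t_{N+1}$, and we attach to it the weight
\[
\Psi(t)=\min\big\{1,\ \sqrt{t/\tau_1},\ \tau_2/t\big\}.
\]

\begin{proposition}{\sc (Voting preserves the regret)}\label{prop:vote}
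Let $\hs$ be built by \eqref{eq:score} from arbitrary Borel sets
$\tilde\Omega_k$. For every density $f$ and every window,
\[
\int_{\tau_1}^{\tau_2}R_{\hs}(t)^p\,\frac{dt}{t}\le
C\int_{t_{N+1}}^{t_1}\tilde D(t)^p\,\Psi(t)\,\frac{dt}{t}.
\]
\end{proposition}

We can now state the main result. Let
$\omega(h)=\sup_{t>0}\PP(t<f(X)\le(1+2h)t)$.

\begin{theorem}{\sc (Rates without margin condition)}\label{thm:main}
Suppose that $\mathbf{A_3}$ and $\mathbf{\tilde A_4}(V,\rho)$ hold and take
$N=\infty$. With probability at least $1-\delta$, the following assertions hold
together.
\begin{enumerate}
\item[(i)] For all $0<\tau_1<\tau_2\le2T$,
\[
\int_{\tau_1}^{\tau_2}\big(\EM^*(t)-\EM_{\hs}(t)\big)^p\,\frac{dt}{t}\le
C\Big(v^{(p+1)/2}+\varepsilon^p\log\frac{\tau_2}{\tau_1}\Big).
\]
\item[(ii)] For all $r\in[1,\infty]$ and $\tau\in(0,T]$,
\[
\|\EM^*-\EM_{\hs}\|_{r,\tau}\le C\,v^{\frac12+\frac1{2\max(r,p)}}.
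\]
\item[(iii)] For all $\kappa\in[1,v^{-1/2}]$,
\[
\sup_{0<t\le T}\big(\EM^*(t)-\EM_{\hs}(t)\big)\le
C\sqrt v\,\big(\kappa^{-1/p}+\kappa\,\omega(\kappa\sqrt v)\big).
\]
\end{enumerate}
In particular, for fixed $\G$ and any fixed $f$ which also satisfies
$\mathbf{A_2}$, the supremum in (iii) is $o_\PP(n^{-1/2})$.
\end{theorem}

For a VC class, the right-hand side of $(i)$ is of order $v^2$ as long as
$\log(\tau_2/\tau_1)\le1/(v\log^3(e+1/v))$, which contains \eqref{eq:intro}.
Assertion $(ii)$ then gives $v^{2/3}$ for $r\le3$ and $v^{1/2+1/(2r)}$ for
$r\ge3$. The rate in \eqref{eq:GSC} is the endpoint $r=\infty$, obtained here
without $\mathbf{A_1}$ and $\mathbf{A_2}$. Under $\mathbf{A_2}$, assertion $(iii)$
improves on it in the sup norm itself.

\section{Extensions - Further results}\label{sec:ext}

We first drop $\mathbf{A_3}$, allow a finite grid and localize the bound. We then
show that the rates of Theorem~\ref{thm:main} cannot be improved.

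\subsection{Model bias and tail region}

The bias of the model at level $t$ is
$b(t)=\inf_{A\in\G}D_t(A)=\EM^*(t)-\sup_{A\in\G}H_t(A)$. It vanishes under
$\mathbf{A_3}$.

\begin{theorem}{\sc (Localized oracle inequality)}\label{thm:oracle}
Let $f$ be any density, suppose that $\mathbf{\tilde A_4}(V,\rho)$ holds, and fix
$N\le\infty$ and $\tau\in(0,\infty]$. With probability at least $1-\delta$, every
window with $\tau_2\le\tau$ satisfies
\[
\int_{\tau_1}^{\tau_2}R_{\hs}(t)^p\,\frac{dt}{t}\le
C\Big(v^{(p+1)/2}\beta(\tau)+\varepsilon^p\Big(1+\log\frac{\tau_2}{\tau_1}\Big)
+\int_0^{t_1}b(t)^p\,\Psi(t)\,\frac{dt}{t}\Big).
\]
\end{theorem}

Anomalies correspond to small levels, where $\EM^*(t)$ is close to $1$. There the
factor $\beta$ makes the error shrink with the size of the tail.

\begin{corollary}{\sc (Tail region and finite grids)}\label{cor:tail}
Suppose that $\mathbf{A_3}$ and $\mathbf{\tilde A_4}(V,\rho)$ hold and that
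$4t_{N+1}\le T$.
\begin{enumerate}
\item[(i)] If $\rho=0$, then for each positive $t\in[4t_{N+1},T]$, with probability
at least $1-\delta$,
\[
R_{\hs}(t)\le C\Big(\sqrt{v\,(1-\EM^*(t))}+v\log^{3/2}(e+1/v)\Big).
\]
\item[(ii)] If $N<\infty$, then with probability at least $1-\delta$,
$\|R_{\hs}\|_{\infty,T}\le C\sqrt v+4(1-\EM^*(t_N))$.
\end{enumerate}
\end{corollary}

\subsection{Lower bounds}

The curve $\EM_s$ uses the best threshold of $s$ for the true $f$. Lower bounds for
level set estimation therefore do not apply directly: one has to show that the
\textit{order} induced by $s$ is wrong.

\begin{theorem}{\sc (Minimax optimality)}\label{thm:lower}
For each $\rho\in[0,1)$ there is a constant $V_0$, equal to $4$ if $\rho=0$, with
the following property. For all $n\ge V\ge V_0$ and $r\in[1,\infty]$, there are a
class $\G$ and a finite set $\mathcal{F}$ of densities on $[0,1)$ with values in
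$[1/2,3/2]$, all satisfying $\mathbf{A_1}$, $\mathbf{A_2}$, $\mathbf{A_3}$ and
$\mathbf{\tilde A_4}(V,\rho)$, such that every scoring function $s$ learned from
$X_1,\ldots,X_n$ obeys
\[
\max_{f\in\mathcal{F}}\E_f\|\EM^*-\EM_s\|_{r,2}\ge
c\,(V/n)^{\frac12+\frac1{2\max(r,p)}}.
\]
If $\rho=0$, $\G$ is the class of unions of at most $\lfloor V/4\rfloor+1$
intervals of $[0,1)$.
\end{theorem}

The algorithm does not depend on $\delta$ and $R_{\hs}\le1$, so
Theorem~\ref{thm:main}$(ii)$ integrates to a bound in expectation with $V/n$ in
place of $v$. The two bounds match in $n$ and $V$ for every $r$, and the change of
regime at $r=p$ belongs to the problem. The least favorable densities depend on
$n$, so there is no conflict with Theorem~\ref{thm:main}$(iii)$.

\begin{remark}{\sc (On the complexity assumption)}
For $r\le p$ the optimal exponent is $2/(3+\rho)$, which tends to $1/2$ as
$\rho\to1$. Hence, even for $r=1$, no rate $n^{-\alpha}$ with $\alpha>1/2$ can hold
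with a constant depending only on those in $\mathbf{A_1}$--$\mathbf{A_4}$.
\end{remark}

\section{Examples}\label{sec:ex}

\noindent\textbf{Ellipsoids.} Open ellipsoids of $\mathbb{R}^d$ are positivity sets
of quadratic polynomials, so one may take $V=(d+1)(d+2)/2$.
Theorem~\ref{thm:main} gives the rate $(d^2/n)^{2/3}$ in $L^3$ for every density
with ellipsoidal level sets. Such a density may have a pole, plateaus and
arbitrarily heavy tails, and the center and shape of the ellipsoids may vary with
the level.

\smallskip
\noindent\textbf{Convex clusters.} If $f$ is bounded and $\X=(0,1)^2$, the open
convex sets satisfy $\mathbf{\tilde A_4}(V,1/2)$ with $V$ depending on
$\|f\|_\infty$ only (Corollary~2.7.9 in \cite{VW}). Here $p=7$, and the regret is of
order $n^{-4/7}$ in $L^7$ for every bounded quasi-concave density.

\smallskip
Neither class is stable under unions.

\section{Conclusion}

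The $n^{-1/2}$ bound for Excess-Mass curves is the endpoint of a family of sharp
bounds, all of which follow from one integral inequality at a critical exponent.
They hold without regularity assumptions on the density. They are attained by a
single scoring function, which lets the empirical clusters vote instead of forcing
them to be nested.

\section*{Technical Details}

We prove the two deterministic statements first. We then bound the regret of the
empirical clusters (Lemmas~\ref{lem:offset}--\ref{lem:erm}), deduce the upper
bounds, and end with the lower bound.

\subsection*{Proof of Lemma \ref{lem:levels}}

Let $u\in[t,(1+h)t]$. We have $(t-f)_+\le(u-f)_+$. Where $f>(1+2h)t$ we have
$f-t\le2(f-u)$, and where $t<f\le(1+2h)t$ we have $f-t\le2hf$. By \eqref{eq:D},
every Borel set $A$ satisfies
\[
D_t(A)\le2D_u(A)+2h\,\PP\big(t<f(X)\le(1+2h)t\big).
\]
Take the infimum over the level sets of $s$, and then over $u$. The claim follows
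because $[t,(1+h)t]$ has measure $\log(1+h)\ge h/2$ for $du/u$. \qed

\subsection*{Proof of Proposition \ref{prop:vote}}

We argue by duality against a maximal function, a device going back to \cite{FS}.
For $w\ge0$ on $\mathbb{R}$, let $\M w(u)$ be the supremum of the averages of $w$
over the compact intervals containing $u$. With $p'=p/(p-1)$, the Hardy--Littlewood
theorem gives $\|\M w\|_{L^{p'}}\le C\|w\|_{L^{p'}}$.

For $u>0$, put $\Omega(u)=\tilde\Omega_k$ if $u^2\in(t_{k+1},t_k]$,
$\Omega(u)=\emptyset$ if $u^2>t_1$, and $\Omega(u)=\X$ if $u^2\le t_{N+1}$. Then
\[
S(x):=\int_0^\infty\one\{x\in\Omega(u)\}\,du=\hs(x)+\sqrt{t_{N+1}}.
\]
For $a>\sqrt{t_{N+1}}$ the set $\{S\ge a\}$ is a level set of $\hs$, so that
$R_{\hs}(a^2)\le Q(a):=D_{a^2}(\{S\ge a\})$. Let $\Delta(u)=\tilde D(u^2)$ if
$u^2\in(t_{N+1},t_1]$, and $\Delta(u)=0$ otherwise.

Fix $L>0$ with $\sqrt{t_{N+1}}\le L/2$ and $4L\le\sqrt{t_1}$. Let $w\in L^{p'}$ be
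nonnegative and supported in $[L,2L]$, and let $W=\int w$. For a point $x$, write
$y=\sqrt{f(x)}$, $S=S(x)$ and
\[
\varphi_x(u)=(u^2-y^2)_+\one\{x\in\Omega(u),\,u\ge L/2\}
+(y^2-u^2)_+\one\{x\notin\Omega(u),\,u\le4L\}.
\]
By \eqref{eq:D} and the conditions on $L$, $\int\varphi_x(u)\,dx\le\Delta(u)$ for
almost every $u$. Moreover $\int Qw=\int I(x)\,dx$, where $I(x)$ is the integral of
$|a^2-y^2|\,w(a)$ over the $a$ lying between $y$ and $S$. We claim that
\begin{equation}\label{eq:point}
I(x)\le32\int_0^{4L}\varphi_x(u)\,\M w(u)\,du
+11\,LW\int_{4L}^\infty\varphi_x(u)\,\frac{du}{u^2}.
\end{equation}
We may assume that $I(x)>0$.

\smallskip
\noindent\textit{Case $S>y$.} Then $S>L$ and $y<2L$. Put $\sigma=\min(S,2L)$,
$\ell=\sigma-y>0$ and $W'=\int_y^\sigma w$, so that $I(x)\le4L\ell W'$. The set
$E=\{u\ge y+\ell/2:x\in\Omega(u)\}$ has measure at least $S-y-\ell/2\ge\ell/2$.
Hence $I(x)\le8L\int_EW'\,du$. Let $u\in E$. Then $u\ge\sigma/2\ge L/2$, and the
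interval $[y,\max(u,\sigma)]$ contains $u$ and has length at most $2(u-y)$.
Therefore
\[
W'\le2(u-y)\,\M w(u)\le\frac4L(u^2-y^2)\,\M w(u).
\]
If $u>4L$, then $y<u/2$, and we use $W'\le W\le\frac43(u^2-y^2)W/u^2$ instead. This
gives \eqref{eq:point}.

\smallskip
\noindent\textit{Case $S<y$.} Then $S<2L$. Put $\sigma=\min(y,4L)$,
$\ell=\sigma-S>0$ and $W'=\int_S^\sigma w$, so that $I(x)\le2y(y-S)W'$. The set
$E=\{0<u\le\sigma-\ell/2:x\notin\Omega(u)\}$ has measure at least
$\sigma-\ell/2-S=\ell/2$. Let $u\in E$. The interval $[\min(u,S),\sigma]$ contains
$u$ and has length at most $2(\sigma-u)$, so $W'\le2(\sigma-u)\M w(u)$. In addition,
\[
\frac{y-S}{\ell}\le2\,\frac{y-u}{\sigma-u}.
\]
Indeed, both ratios equal $1$ if $\sigma=y$. Otherwise $\ell\ge2L=\sigma/2$, and
$(y-S)/\ell\le2y/\sigma\le2(y-u)/(\sigma-u)$. Consequently
\[
I(x)\le4y\,\frac{y-S}{\ell}\int_EW'\,du\le16\int_Ey(y-u)\,\M w(u)\,du
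\le16\int_E(y^2-u^2)\,\M w(u)\,du,
\]
and \eqref{eq:point} holds again.

\smallskip
Integrate \eqref{eq:point} in $x$. H\"older's inequality, the maximal theorem and
$W\le L^{1/p}\|w\|_{L^{p'}}$ give, after taking the supremum over $w$,
\[
\|Q\|_{L^p[L,2L]}\le C\|\Delta\|_{L^p[0,4L]}
+11L^{1/p}\int_{4L}^\infty\Delta(u)\,\frac Lu\,\frac{du}{u}.
\]
Apply H\"older's inequality to the last integral, with
$L/u=(L/u)^{2/p}(L/u)^{1-2/p}$ and $p>2$. We obtain
\[
\int_L^{2L}Q(a)^p\,\frac{da}{a}\le
C\int_0^\infty\Delta(u)^p\min\Big\{\frac uL,\frac{L^2}{u^2}\Big\}\frac{du}{u}.
\]
We use this for all $L_i=2^i\sqrt{\tau_1}\le\sqrt{\tau_2}$, $i\ge0$. These values are
admissible because $\tau_1\ge4t_{N+1}$ and $16\tau_2\le t_1$, and the intervals
$[L_i,2L_i]$ cover $[\sqrt{\tau_1},\sqrt{\tau_2}]$. Summing geometric series gives
$\sum_i\min\{u/L_i,L_i^2/u^2\}\le4\Psi(u^2)$. The changes of variables $t=a^2$ and
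$t=u^2$ finish the proof. \qed

\subsection*{Deviation bounds}

For a random variable, $\|\cdot\|_q$ is the $L^q(\PP)$ norm. We fix
$q=\max\{p,\log(2/\delta)\}$, so that $q/n\le Cv$. Three known inequalities will be
used. Let $\mathcal{D}$ be a countable class of subsets of a Borel set $B$ with
$\sup_{G\in\mathcal{D}}F(G)\le a$, and let
$U=\sup_{G\in\mathcal{D}}|F_n(G)-F(G)|$.

\begin{enumerate}
\item[(a)] (Corollary~5.1 in \cite{CCK}.) Suppose that the $L^2(P)$ covering numbers
of $\mathcal{D}$ at radius $\gamma$ are at most $(A_0/\gamma)^{V'}$, for all
probability measures $P$ on $B$ and $\gamma\in(0,1]$, where $A_0\ge e$ and
$V'\ge1$. If $0<a\le F(B)$ and $\lambda=\log(A_0\sqrt{F(B)/a})$, then
$\E U\le C(\sqrt{aV'\lambda/n}+V'\lambda/n)$. By \cite{Haussler}, a class of VC
dimension at most $V$ has such covering numbers with $V'=2V$ and $A_0$ universal.
\item[(b)] (Lemma~3.4.2 in \cite{VW}, with the entropy integral evaluated.) If
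$\mathcal{D}$ satisfies the bracketing condition of $\mathbf{\tilde A_4}(V',\rho)$
with $\rho\in(0,1)$, and $0<a\le1$, then
$\E U\le C(\sqrt{V'a^{1-\rho}/n}+V'a^{-\rho}/n)$.
\item[(c)] (Talagrand's inequality, in the form of \cite{Bousquet}.) For $x>0$,
$\PP(U>2\E U+\sqrt{2ax/n}+2x/n)\le e^{-x}$. By integration,
$\|U\|_{3q}\le C(\E U+\sqrt{av}+v)$.
\end{enumerate}

Let $\mathcal{H}$ be the class of all sets $A\cap\{f\in I\}$ and
$A^c\cap\{f\in I\}$, where $A\in\G$ and $I$ is an interval. The sets $\{f\in I\}$
have VC dimension at most $2$ and $L^1(F)$ bracketing numbers at most $C/\gamma^2$.
When intersections are formed, covering and bracketing numbers multiply while radii
add. Hence $\mathcal{H}$, and its trace on any Borel set $B$, satisfies the
condition of (a) with $A_0$ universal if $\rho=0$, and that of (b) if $\rho>0$, in
both cases with $V'=CV$. For $h\in(0,1]$ define
\[
Z(B,h)=\sup_{G\in\mathcal{H}}\big(|(F_n-F)(G\cap B)|-hF(G\cap B)\big)_+,\qquad
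\mu(h)=(v/h^2)^{1/(1+\rho)}.
\]
We shall use that $2\mu(h)\le\mu(h/2)\le4\mu(h)$ and that
\begin{equation}\label{eq:critical}
h^{p+1}\mu(h)^{p-1}=v^{(p+1)/2}\qquad\text{for all }h.
\end{equation}
This identity, which dictates the value of $p$, follows from $p+1=4/(1-\rho)$ and
$p-1=2(1+\rho)/(1-\rho)$.

\begin{lemma}{\sc (One band)}\label{lem:offset}
For every Borel set $B$ and $h\in(0,1]$,
\[
\|Z(B,h)\|_q\le C\,h\,\mu(h)\log\big(e+F(B)/\mu(h)\big).
\]
\end{lemma}

\begin{proof}
We may assume that $F(B)>0$ and, by pointwise measurability, that $\mathcal{H}$ is
countable. Write $\mu=\mu(h)$ and $\Lambda=\log(e+F(B)/\mu)$. Let $U(a)$ be the
supremum of $|(F_n-F)(G\cap B)|$ over the $G\in\mathcal{H}$ with $F(G\cap B)\le a$.
For $a\ge\mu$,
\[
\|U(a)\|_{3q}\le C\big(\sqrt{va^{1-\rho}\Lambda}+va^{-\rho}\Lambda\big).
\]
If $\rho=0$, this follows from (a), applied with $\min(a,F(B))$, and (c). If
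$\rho>0$ and $a\le1$, it follows from (b) and (c). If $\rho>0$ and $a>1$, it follows
from $\|U(a)\|_{3q}=\|U(1)\|_{3q}\le C\sqrt v$.

Now $va^{-\rho}\le v\mu^{-\rho}=h^2\mu$. With $a_0=\mu\Lambda$, this gives
$\|U(2^ia_0)\|_{3q}\le C2^{i/2}ha_0$ for all $i\ge0$. Sort the sets according to
their mass and use $(x-y)_+\le x^3/y^2$ for $x\ge0$, $y>0$:
\[
Z(B,h)\le U(a_0)+\sum_{i\ge1}\big(U(2^ia_0)-2^{i-1}ha_0\big)_+
\le U(a_0)+\sum_{i\ge1}\frac{U(2^ia_0)^3}{(2^{i-1}ha_0)^2}.
\]
Therefore $\|Z(B,h)\|_q\le Cha_0\sum_{i\ge0}2^{-i/2}$.
\end{proof}

Set $Z_0=4Z(\X,1/16)+\mu(1)$. Lemma~\ref{lem:offset} gives
$\|Z_0\|_q\le C\varepsilon$. The next lemma takes the place of a margin condition.

\begin{lemma}{\sc (Few levels are difficult)}\label{lem:packing}
There is a jointly measurable nonnegative process $(\xi(t))_{t>0}$ such that, for all
$t>0$ and $A\in\G$,
\begin{equation}\label{eq:dev}
|(F_n-F)(A)-(F_n-F)(\Omega_t^*)|\le\tfrac14D_t(A)+Z_0+\xi(t),
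\end{equation}
and such that, for all $\tau\in(0,\infty]$ and with $\psi(t)=\min(1,\tau/t)$,
\begin{equation}\label{eq:pack}
\int_0^\infty\|\xi(t)\|_q^p\,\psi(t)\,\frac{dt}{t}\le Cv^{(p+1)/2}\beta(\tau).
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge0$ let $h_j=2^{-j}$, $\mu_j=\mu(h_j)$ and
\[
B_j(t)=\{te^{-h_j}\le f\le te^{h_j}\},\qquad z_j(t)=F(B_j(t))/\mu_j.
\]
Then $z_{j+1}\le z_j/2$. Let $J=J(t)$ be the first index with $z_J<1$.

\smallskip
\noindent\textit{Step 1: proof of \eqref{eq:dev}.} The left-hand side equals
$|(F_n-F)(A\cap\{f\le t\})-(F_n-F)(A^c\cap\{f>t\})|$. Cut each of these two sets along
the partition formed by $B_0^c$, the bands $B_j\setminus B_{j+1}$ for $0\le j<J$, and
$B_J$. Each cell yields two pieces. All pieces belong to $\mathcal{H}$, and together
they partition $A\Delta\Omega_t^*$.

Outside $B_j$ we have $|f-t|\ge(1-e^{-h_j})f\ge h_jf/2$. A piece
$G\subset B_j\setminus B_{j+1}$ thus satisfies $h_jF(G)/16\le\frac14\int_G|f-t|$, and
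so
\[
|(F_n-F)(G)|\le\frac14\int_G|f-t|+Z(B_j,h_j/16).
\]
The pieces in $B_0^c$ satisfy the same bound with $Z(\X,1/16)$. Since
$F(B_J)<\mu_J$, the two pieces in $B_J$ contribute at most
$2Z(B_J,h_J/16)+h_J\mu_J$. If $J=0$, we bound their contribution by
$2Z(\X,1/16)+\mu(1)$ instead. Hence \eqref{eq:dev} holds with $\xi(t)=0$ if $J=0$,
and otherwise with
\[
\xi(t)=2\sum_{j=0}^JZ(B_j,h_j/16)+h_J\mu_J.
\]
The suprema can be taken over a countable class, so $\xi$ is jointly measurable.

\smallskip
\noindent\textit{Step 2: moments at one level.} Let $J\ge1$. By
Lemma~\ref{lem:offset}, $z_J<1$ and $h_J\mu_J\le2h_{J-1}\mu_{J-1}$,
\[
\|\xi(t)\|_q\le C\sum_{j<J}h_j\mu_j\log(e+z_j)
\le C\Big(\max_{j<J}h_j\mu_jz_j^{1/(2p)}\Big)\sum_{j<J}z_j^{-1/(4p)},
\]
where we used $\log(e+z)\le Cz^{1/(4p)}$ for $z\ge1$. The last sum is at most $C$,
because $z_j\ge2^{J-1-j}$. So, for every $t>0$,
\begin{equation}\label{eq:onelevel}
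\|\xi(t)\|_q^p\le C\sum_{j\ge0}(h_j\mu_j)^p\,z_j(t)^{1/2}\,\one\{z_j(t)\ge1\}.
\end{equation}

\smallskip
\noindent\textit{Step 3: integration over the levels.} Let $\nu$ be the law of
$\log f(X)$. Let $\mathcal{I}_j$ be the partition of $\mathbb{R}$ into half-open
dyadic intervals of length $h_j$, and put $z_I=3\nu(I)/\mu_j$ for
$I\in\mathcal{I}_j$. The interval $[\log t-h_j,\log t+h_j]$ meets three members of
$\mathcal{I}_j$, and one of them has $z_I\ge z_j(t)$. Thus
\[
z_j(t)^{1/2}\one\{z_j(t)\ge1\}\le
\sum_{I\in\mathcal{I}_j}z_I^{1/2}\,\one\{z_I\ge1\}\,
\one\{\mathrm{dist}(\log t,I)\le h_j\}.
\]
For a given $I$, the levels $t$ with $\mathrm{dist}(\log t,I)\le h_j$ have measure
$3h_j$ for $dt/t$, and satisfy $\psi(t)\le e^2\psi(e^y)$ for all $y\in I$. Also, by
\eqref{eq:critical},
\[
h_j(h_j\mu_j)^pz_I^{1/2}=3\,v^{(p+1)/2}\,\nu(I)\,z_I^{-1/2}.
\]
Let $I_j(y)$ be the member of $\mathcal{I}_j$ containing $y$. By
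\eqref{eq:onelevel}, the left-hand side of \eqref{eq:pack} is at most
\[
Cv^{(p+1)/2}\int\psi(e^y)\sum_{j\ge0}z_{I_j(y)}^{-1/2}\,\one\{z_{I_j(y)}\ge1\}\,\nu(dy).
\]
The intervals $I_j(y)$ are nested and $\mu_{j+1}\ge2\mu_j$, so that
$z_{I_{j+1}(y)}\le z_{I_j(y)}/2$. The inner sum is therefore at most
$\sum_{i\ge0}2^{-i/2}$. Finally $\int\psi(e^y)\,\nu(dy)=\E\psi(f(X))=\beta(\tau)$.
\end{proof}

It remains to account for the grid. Let $\eta=n^{-1/2}$ and
$\zeta(t)=2\eta\,\PP(|f(X)-t|\le4\eta t)$.

\begin{lemma}{\sc (Empirical clusters)}\label{lem:erm}
Let $n\ge64$. For all $t\in(t_{N+1},t_1]$,
\[
\tilde D(t)\le3b(t)+2/n+4\big(Z_0+\xi(t)+\zeta(t)\big).
\]
Moreover $\int_0^\infty\zeta(t)^p\psi(t)\,dt/t\le Cv^{(p+1)/2}\beta(\tau)$.
\end{lemma}

\begin{proof}
Since $4\eta\le1/2$, we have $t\le2f$ on the set $\{|f-t|\le4\eta t\}$. Outside this
set, $\eta t\le|f-t|/4$. Hence, for every $A$,
\begin{equation}\label{eq:vol}
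\eta t\,\Leb(A\Delta\Omega_t^*)\le\tfrac14D_t(A)+\zeta(t).
\end{equation}
Let $t\in(t_{k+1},t_k]$, so that $0\le t_k-t\le\eta t$, and let $A\in\G$. Then
\begin{align*}
D_t(\tilde\Omega_k)-D_t(A)={}&H_{n,t_k}(A)-H_{n,t_k}(\tilde\Omega_k)
+(F_n-F)(\tilde\Omega_k)-(F_n-F)(A)\\
&+(t_k-t)\big(\Leb(A)-\Leb(\tilde\Omega_k)\big)\\
\le{}&\frac1n+\frac12\big(D_t(\tilde\Omega_k)+D_t(A)\big)
+2\big(Z_0+\xi(t)+\zeta(t)\big),
\end{align*}
by \eqref{eq:dev} and \eqref{eq:vol}, each applied to $A$ and to $\tilde\Omega_k$. All
terms are finite. Rearranging and taking the infimum over $A$ gives the first claim.

For $y>0$, the levels $t$ with $|y-t|\le4\eta t$ have measure at most $C\eta$ for
$dt/t$, and satisfy $\psi(t)\le2\psi(y)$. Since
$\zeta(t)^p\le(2\eta)^p\,\PP(|f(X)-t|\le4\eta t)$, Fubini's theorem bounds the integral
by $C\eta^{p+1}\beta(\tau)$. We conclude with $\eta^2\le v$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:oracle}}

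If $n<64$, then $\varepsilon\ge v>1/64$ and the claim follows from $R_{\hs}\le1$. Let
$n\ge64$ and $Y=(\int_0^\infty\xi(t)^p\psi(t)\,dt/t)^{1/p}$. As $q\ge p$, Minkowski's
integral inequality and \eqref{eq:pack} give
$\|Y\|_q^p\le Cv^{(p+1)/2}\beta(\tau)$. By Markov's inequality, the event
\[
\{Y\le e\|Y\|_q\}\cap\{Z_0\le e\|Z_0\|_q\}
\]
has probability at least $1-2e^{-q}\ge1-\delta$. It does not depend on the window. On
this event, Lemma~\ref{lem:erm} and $1/n\le\varepsilon$ give
\[
\tilde D^p\le C(b^p+\varepsilon^p+\xi^p+\zeta^p),\qquad
\int_0^\infty(\xi^p+\zeta^p)\,\psi\,\frac{dt}{t}\le Cv^{(p+1)/2}\beta(\tau).
\]
For a window with $\tau_2\le\tau$ we have $\Psi\le\psi$ and
$\int_0^\infty\Psi\,dt/t=3+\log(\tau_2/\tau_1)$. Proposition~\ref{prop:vote} now gives
the result. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

We work on the event of Theorem~\ref{thm:oracle} with $\tau=\infty$; here $b=0$. Since
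$\rho<1$, we have $p/(1+\rho)>(p+1)/2$, and so $\varepsilon^p\le Cv^{(p+1)/2}$. This
proves $(i)$, and in particular
\begin{equation}\label{eq:octave}
\int_t^{2t}R_{\hs}(u)^p\,\frac{du}{u}\le Cv^{(p+1)/2}\qquad\text{for all }t\in(0,T].
\end{equation}
Lemma~\ref{lem:levels} with $h=\kappa\sqrt v$ then gives $(iii)$. The choice $\kappa=1$
gives $(ii)$ for $r=\infty$. Next, for $\tau\le T$,
\[
\|R_{\hs}\|_{p,\tau}^p\le\sum_{i\ge0}2^{-i}\int_{2^{-i-1}\tau}^{2^{-i}\tau}
R_{\hs}(u)^p\,\frac{du}{u}\le Cv^{(p+1)/2},
\]
which is $(ii)$ for $r=p$. The case $r<p$ follows from Jensen's inequality. The case
$p<r<\infty$ follows from
$\|R_{\hs}\|_{r,\tau}\le\|R_{\hs}\|_{p,\tau}^{p/r}\|R_{\hs}\|_{\infty,\tau}^{1-p/r}$.

Under $\mathbf{A_2}$, the distribution function of $\log f(X)$ is continuous, hence
uniformly continuous, so $\omega(h)\to0$ as $h\to0$. For fixed $\delta$, let first
$n\to\infty$ and then $\kappa\to\infty$ in $(iii)$ to obtain the last statement. \qed

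\subsection*{Proof of Corollary \ref{cor:tail}}

$(i)$ Put $\beta'=\beta(t)+v\log^3(e+1/v)\ge v$. Since $\beta(2t)\le2\beta(t)$,
Theorem~\ref{thm:oracle} with $\tau=2t$ gives
$\int_t^{2t}R_{\hs}(u)^3\,du/u\le Cv^2\beta'$. Also $\PP(f(X)\le3t)\le3\beta(t)$. By
Lemma~\ref{lem:levels} with $h=\sqrt{v/\beta'}$,
\[
R_{\hs}(t)\le C(v^2\beta'/h)^{1/3}+6h\beta'\le C\sqrt{v\beta'}.
\]

$(ii)$ Let $t'=4t_{N+1}$. Theorem~\ref{thm:oracle} with $\tau=\infty$ gives
\eqref{eq:octave} for all $t\in[t',T]$, hence $R_{\hs}\le C\sqrt v$ on $[t',T]$ by
Lemma~\ref{lem:levels}. For $t<t'$, as $\EM_{\hs}$ is nonincreasing,
$R_{\hs}(t)\le1-\EM_{\hs}(t')=R_{\hs}(t')+\beta(t')$. Finally
$\beta(t')\le4\beta(t_N)$. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

We follow Assouad's method (see \cite{Tsy09}), with hypotheses that differ by the
exchange of two cells.

\smallskip
\noindent\textit{The densities.} Let $V'=V/V_0\ge1$, where $V_0\ge1$ is fixed below.
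Take $K=1$ if $r\ge p$, and $K=\lfloor(n/V')^{1/(3+\rho)}\rfloor$ if $r<p$. Put
\[
k=\lfloor V'K^\rho\rfloor,\qquad h=\frac16\sqrt{\frac{kK}{n}},\qquad
\ell=\frac1{2kK},\qquad c_j=1+2h(K+1-2j)\quad(1\le j\le K).
\]
We have $kK^3\le n$, hence $Kh\le1/6$. Cut $[0,1)$ into $K$ consecutive blocks of
length $1/K$, and each block into $k$ pairs of adjacent cells of length $\ell$, closed
on the left. A sign $\sigma_i\in\{-,+\}$ tells which cell of pair $i$ is \textit{high},
the other being \textit{low}. In block $j$, the function $f_\sigma$ decreases linearly
from $c_j+2h$ to $c_j+h$ on each high cell, and from $c_j-h$ to $c_j-2h$ on each low
cell. The $c_j$ have average $1$, so $f_\sigma$ is a density. It has no flat part and
$|f_\sigma-1|\le2Kh\le1/3$.

\smallskip
\noindent\textit{The class.} For $t\in[c_j-2h,c_j+2h)$, the set $\{f_\sigma>t\}$ lies
between $[0,(j-1)/K)$ and $[0,j/K)$. It is obtained either by adding initial segments
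of the $k$ high cells of block $j$ to the first interval, or by removing final segments
of its $k$ low cells from the second. It is thus a union of at most $k+1$ intervals, and
depends only on $t$ and the $k$ signs of block $j$. The other level sets are
$\emptyset$ and $[0,1)$.

If $\rho=0$, take $V_0=4$. The unions of at most $k+1$ intervals have VC dimension
$2k+2\le V$, as required.

If $\rho>0$, let $\G$ consist of all the sets $\{f_\sigma>t\}$. Rational levels show
that it is pointwise measurable. Let $\gamma\in(0,1]$, and recall that each
$f_\sigma\le3/2$. If $\gamma\ge4/K$, the brackets with ends $[0,x)$ and
$[0,x+\gamma/2)$, for $x\le1$ a multiple of $\gamma/4$, cover $\G$, and there are at
most $5/\gamma$ of them. If $\gamma<4/K$, write $\G$ as a union of $K2^k$ chains, each
covered by $C/\gamma$ brackets. In both cases the logarithm of the bracketing number is
at most $4V'\gamma^{-\rho}+\log(C/\gamma^2)$. This is at most
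$V_0V'\gamma^{-\rho}=V\gamma^{-\rho}$ for a suitable $V_0$ depending on $\rho$ only.

\smallskip
\noindent\textit{One pair.} For a scoring function $s$ and a pair $i$, let
\[
e_i(s,\sigma_i)=\inf_{u>0}\Big\{\Leb\big(\text{high cell}\setminus\{s\ge u\}\big)
+\Leb\big(\text{low cell}\cap\{s\ge u\}\big)\Big\}.
\]
Let $m_1(u)$ and $m_2(u)$ be the volumes of $\{s\ge u\}$ in the two cells. They are
nonincreasing in $u$ and lie in $[0,\ell]$. For any $u,u'>0$,
\[
\big(\ell-m_1(u)+m_2(u)\big)+\big(\ell-m_2(u')+m_1(u')\big)\ge\ell,
\]
since $m_2(u)\ge m_2(u')$ if $u\le u'$, and $m_1(u')\ge m_1(u)$ otherwise. Thus
$e_i(s,+)+e_i(s,-)\ge\ell$.

Changing $\sigma_i$ changes $f_\sigma$ by $\pm3h$ on a set of length $2\ell$. The
$\chi^2$ divergence between the two densities, and hence their Kullback divergence, is
at most $36\ell h^2=1/(2n)$. By Pinsker's inequality, the two laws of the sample are
within $1/2$ in total variation. Let $\bar\E$ denote expectation when $\sigma$ is
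uniform and the sample is drawn from $f_\sigma$. It follows that
$\bar\E\,e_i(s,\sigma_i)\ge\ell/4$ for every learned $s$.

\smallskip
\noindent\textit{Summation.} If $|t-c_j|\le h/2$, then in block $j$ we have
$f_\sigma\ge t+h/2$ on the high cells and $f_\sigma\le t-h/2$ on the low cells. By
\eqref{eq:D}, $R_s(t)\ge\frac h2\sum_ie_i(s,\sigma_i)$, the sum being over the pairs of
block $j$. The set $\Theta=\bigcup_j[c_j-h/2,c_j+h/2]\subset(0,2]$ has length $Kh$, and
\[
\bar\E\int_\Theta R_s(t)\,dt\ge\frac{h^2}{2}\cdot kK\cdot\frac\ell4=\frac{h^2}{16}.
\]
By H\"older's inequality,
\[
\bar\E\|R_s\|_{r,2}\ge\frac12(Kh)^{1/r-1}\,\frac{h^2}{16}
=\frac1{32}(Kh)^{1/r}\,\frac hK.
\]
If $r\ge p$, then $K=1$ and $h\ge c\sqrt{V/n}$, so the bound is at least
$c(V/n)^{1/2+1/(2r)}$. If $r<p$, then $kK^3\ge cn$, so that $Kh\ge c$ and
$h/K\ge c/K^2\ge c(V/n)^{2/(3+\rho)}$. Since $2/(3+\rho)=1/2+1/(2p)$, the proof is
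complete. \qed

\end{document}
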